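\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Counting Active Dimensions, More Easily?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much work does it take to show that an autoencoder finds the dimension of its data? The main theorem of \citet{lu2025} says that, on a union of manifolds, global minimizers of their gated variational autoencoder (VAEase) have vanishing reconstruction error and activate as many latent dimensions as each manifold has. We give a short proof based on one covering estimate. It never inverts the learned decoder, and it handles active and inactive dimensions with the same inequality. Read literally, the original dimension count is false, as we show with two examples on the real line, so its hypotheses need repair. We prove the full conclusion, with active variances of the order of the decoder variance $\gamma$, when the gate is Lipschitz on each manifold and the data have densities of finite entropy. For arbitrary gates, and any data that give no mass to lower-dimensional sets, the same proof yields the same count with active variances $\gamma^{1+o(1)}$. The manifolds may intersect.
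\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) trained on low-dimensional data tends to split its latent dimensions into two groups. The active ones have small posterior variance and carry the sample, while the rest carry noise \citep{dai2019,zheng2022}. The VAEase model of \citet{lu2025} lets this split vary from sample to sample by gating the code with the encoder's own standard deviations. Their main result, Theorem 4.5, concerns data on manifolds $\cM_i$ of dimensions $r_i$ and masses $\alpha_i$. It states that, as the decoder variance $\gamma$ tends to zero, the reconstruction error $\cR$ and the active set $\cA(x)$ of a global minimizer satisfy
\begin{equation}\label{eq:goal}
\cR=o(1),\qquad \int_{\cM_i}\I\big(|\cA(x)|=r_i\big)\,\omega(dx)=\alpha_i+o(1)\quad\text{for all } i .
\end{equation}

Building one solution with these properties is easy. The difficulty is to show that no solution can profit from using fewer than $r_i$ precise coordinates. Our contributions are as follows.
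\begin{itemize}
\item \textbf{A simpler proof:} We settle this difficulty by a covering argument and an exchange of two integrals. Markov's inequality then gives (\ref{eq:goal}) with an explicit error term. The result is stated in Section \ref{sec:global} and proved in Appendix \ref{app:main}.
\item \textbf{A precise scope:} Section \ref{sec:limits} shows that the dimension count fails under the hypotheses as originally printed, for two separate reasons. One concerns the gate and the other the data. Our additional hypotheses address these two failures.
\end{itemize}

\section{Basics of Gated Variational Autoencoding}

We first recall the model, and then the earlier arguments.

\subsection{The VAEase Formulation}

Let $\omega$ be a probability measure on $\cX\subseteq\R^d$. The encoder consists of a mean $\mu:\cX\to\R^\kappa$ and a standard deviation $\sigma:\cX\to(0,\infty)^\kappa$, and the decoder mean is $f:\R^\kappa\to\R^d$. These are $\mu_z$, $\sigma_z$ and $\mu_x$ in \citet{lu2025}. We often omit the argument $x$. With $\eps\sim\cN(0,I_\kappa)$ and $\odot$ the entrywise product, the gated code and the reconstruction errors are
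\[
\widetilde z=(\mathbf 1-\sigma)\odot(\mu+\sigma\odot\eps),\qquad D(x)=\E_\eps\|x-f(\widetilde z)\|^2,\qquad \cR=\int D\,d\omega .
\]
The loss $\cL$ is the negative evidence lower bound of \citet{kingma2014} and \citet{rezende2014}, with $\widetilde z$ as the decoder input:
\begin{equation}\label{eq:loss}
2\cL=d\log(2\pi\gamma)+\int\Big\{\frac D\gamma+\|\mu\|^2+\sum_{j=1}^\kappa\big(\sigma_j^2-1-\log\sigma_j^2\big)\Big\}\,d\omega .
\end{equation}
Throughout, $0<\gamma\le 1/e$ and $\Lambda:=\log(1/\gamma)$. A coordinate of variance $\gamma$ adds about $\Lambda$ to the integrand, and a coordinate of variance $1$ is switched off by the gate.

\subsection{Existing Routes to the Dimension Count}

\paragraph{Rates in $\log\gamma$.} \citet{dai2019} argued that the coefficient of $\log\gamma$ in the optimal VAE loss determines the number of active dimensions. The rate matters, since the loss can tend to $-\infty$ with too many of them \citep{koehler2022}. \citet{zheng2022} developed the rate argument for global minimizers on a single manifold, and \citet{lu2025} adapted it to VAEase.

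The proof of \citet[Appendix E.1]{lu2025} is the only one of (\ref{eq:goal}) that we know. It first builds a solution with one latent block per manifold, an idea that we keep. It then asserts a \emph{lower} Lipschitz bound for the learned decoder, and runs two chains of conditional expectations to compare candidate rates, one for active and one for inactive variances. We need neither the lower bound nor the two chains.

\paragraph{Information-theoretic tools.} In their place we integrate a common upper envelope of the code densities. This device goes back to \citet{shtarkov1987}. Under the name maximal leakage it is a known way to bound the success of an estimator \citep{issa2020,esposito2026}. The link between dimension and coding cost at small distortion is also classical \citep{renyi1959,kawabata1994,wu2010}. What we add is the envelope for gated codes.

\section{Analysis}

\subsection{Preliminaries}

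All sets and maps are Borel, $B(x,a)$ is a closed ball, and $\log^+=\max(\log,0)$.

\begin{definition}[Data]\label{def:data}
Let $\cM_1,\dots,\cM_n\subseteq\R^d$ be manifolds with diffeomorphisms $\psi_i:\cM_i\to\R^{r_i}$, where at most one $r_i$ is zero. They cover $\cX$, and the masses $\alpha_i=\omega(\cM_i)>0$ sum to one. Their intersections are therefore null, and we remove these from $\cX$ so that the sets $\cX_i=\cX\cap\cM_i$ are disjoint. We assume that $\int\|x\|^2d\omega<\infty$, that $\psi_i$ is bi-Lipschitz on $\cX_i$, and that $\|x\|\le K\|\psi_i(x)\|$ on $\cX_i$ for some constant $K$.
\end{definition}

The last sentence asks no more than the original proof does. That proof takes $\psi_i$ and $\psi_i^{-1}$ to be Lipschitz with $\psi_i^{-1}(0)=0$, and treats the second moment as a constant. The sentence is also no restriction when each $\cX_i$ lies in a compact subset of $\cM_i$. In that case, put the origin at the zero-dimensional manifold if there is one, and translate the other charts so that $\|\psi_i\|\ge1$ on $\cX_i$.

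\begin{definition}[Model classes]\label{def:model}
Fix $L$, independent of $\gamma$, and require $\mu$ and $f$ to be $L$-Lipschitz. The gate is \emph{free} if $\sigma$ is unrestricted, and \emph{Lipschitz} if $\sigma$ must be $L$-Lipschitz on each $\cX_i$. A \emph{global solution} is a minimizer of $\cL$ over the chosen class, or more generally any member whose loss is within $1$ of the infimum.
\end{definition}

\citet{lu2025} call $j$ active when $\sigma_j^2=O(\gamma)$. To evaluate (\ref{eq:goal}) at a given $\gamma$ we need a threshold.

\begin{definition}[Active set]
For a threshold $\tau$, let $\cA_\tau(x)=\{j:\sigma_j(x)^2\le\tau\}$.
\end{definition}

One number records how far the data are from filling their manifolds at scale $\sqrt\gamma$.

\begin{definition}[Concentration]
For $x\in\cX_i$, let
\[
\eta(x)=\log^+\frac{\omega\big(\cX_i\cap B(x,\sqrt\gamma)\big)}{\gamma^{r_i/2}},\qquad\text{and let}\quad H_\gamma=\int\eta\,d\omega .
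\]
\end{definition}

We always have $\eta\le r_i\Lambda/2$, while bounded densities give $H_\gamma=O(1)$.

\subsection{Properties of Global Solutions}\label{sec:global}

\begin{theorem}\label{thm:main}
Let the data satisfy Definition \ref{def:data}, let $\sum_ir_i\le\kappa$, and let $L$ exceed a constant $L_0$ determined by the data. Put $\Delta=1+H_\gamma$ for a Lipschitz gate, and $\Delta=1+H_\gamma+\log\Lambda$ for a free gate. Then every global solution has $\cR\le C\gamma\Delta=o(1)$, and for all $i$ and all $\tau\in(\gamma,1)$,
\begin{equation}\label{eq:main}
0\le\alpha_i-\int_{\cM_i}\I\big(|\cA_\tau(x)|=r_i\big)\,\omega(dx)\le\frac{C\Delta}{\min\{\log(\tau/\gamma),\,\log(1/\tau)\}} .
\end{equation}
The constant $C$ depends only on the data, $\kappa$ and $L$.
\end{theorem}

The idea is as follows. A patch of diameter $s\gg\sqrt\gamma$ on an $r$-dimensional manifold has about $(s/\sqrt\gamma)^r$ cells that the decoder must tell apart. Across the patch $\mu$ moves by only $O(s)$. A coordinate can therefore distinguish about $s/\sqrt\gamma$ values at best, and essentially one value if its noise exceeds $s$. With only $r-1$ coordinates of noise below $s$, most cells are lost. So $r$ precise coordinates are needed, and they use up the whole loss of the block solution, leaving nothing to pay for another.

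\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, the conclusion (\ref{eq:goal}) holds with $\cA=\cA_\tau$ in both of the following cases.
\begin{itemize}
\item[(a)] The gate is Lipschitz; in each chart with $r_i\ge1$ the data have a density $p_i$ with $\int p_i\log^+p_i<\infty$ (finite entropy); and $\tau\to0$ is any threshold with $\tau/\gamma\to\infty$. Here $\cR=O(\gamma)$.
\item[(b)] The gate is of either kind; $\omega$ gives no mass to subsets of $\cM_i$ of Hausdorff dimension below $r_i$, as holds whenever densities exist; and $\tau=\gamma^a$ for any fixed $a\in(0,1)$.
\end{itemize}
\end{corollary}

In part (a) the ratio $\tau/\gamma$ may grow arbitrarily slowly, so \emph{exactly $r_i$ variances are $O(\gamma)$ in probability}. This is the sense in which the original proof treats $O(\gamma)$: it seeks to exclude each slower rate outside a set of vanishing mass. For a fixed multiple $\tau=T\gamma$ with $T>1$ and small $\gamma$, the exceptional mass is at most $C/\log T$. Part (b) allows the unrestricted $\sigma$ of the original model.

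Optimality enters the proof only through a comparison with the block solution. The results thus hold for any subclass containing that solution. For example, $\sigma$ may be required to be Lipschitz on all of $\cX$ if the $\cX_i$ are at positive distance from each other and $L$ is large.

\subsection{Why the Hypotheses Need Repair}\label{sec:limits}

The original statement has a free gate and active variances $O(\gamma)$. Its only condition on the spread of $\omega$ is that lower-dimensional \emph{submanifolds} of each $\cM_i$ are null. Both examples below meet all of its hypotheses.

\begin{proposition}\label{prop:limits}
Let $n=d=r_1=1$, $\cM_1=\R$ and $L\ge6$.
\begin{itemize}
\item[(i)] If $\omega$ is uniform on $[1,2]$, $\kappa=3$ and the gate is free, then global solutions satisfy
\[
\omega\big\{x:\ \sigma_j(x)^2>\gamma\sqrt\Lambda\ \text{ for all } j\big\}\ge\tfrac1{36}-o(1).
\]
\item[(ii)] Let $\kappa=1$, with either kind of gate. There are an atomless $\omega$ on $[0,1]$ and a sequence $\gamma\to0$ along which global solutions satisfy $\omega\{\sigma^2\le\gamma^a\}\to0$ for every $a>0$.
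\end{itemize}
For a free gate, exact minimizers exist in both examples.
\end{proposition}

In (i), the scale of a nearly closed gate passes information to the decoder at almost no cost, so the threshold of Corollary \ref{cor:main}(a) is unattainable with a free gate. Example (ii) shows that ``subsets'' cannot be weakened to ``submanifolds'' in Corollary \ref{cor:main}(b). Both constructions use staircase decoders, which violate the lower Lipschitz bound asserted in the original proof. Table \ref{tab:summary} summarizes the outcome.

\begin{table}[ht]
\centering
\caption{\textit{Size, in probability, of the $r_i$ smallest variances.} The rates follow from (\ref{eq:key}) and the failures from Proposition \ref{prop:limits}.}
\label{tab:summary}
\medskip
\begin{tabular}{l|cc}
\toprule
data & Lipschitz gate & free gate\\
\midrule
densities of finite entropy & $\Theta(\gamma)$ & $\gamma\Lambda^{O(1)}$, not always $O(\gamma)$\\
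lower-dimensional subsets are null & $\gamma^{1+o(1)}$ & $\gamma^{1+o(1)}$\\
lower-dimensional submanifolds are null & count can fail & count can fail\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

The VAEase dimension count follows from one comparison solution and one covering estimate. The same estimate locates the logarithmic factor that an unrestricted gate introduces. We do not know whether finite entropy can be relaxed to the mere existence of densities in Corollary \ref{cor:main}(a). We also do not address the rate $1-O(\gamma)$ for inactive variances, which \citet{lu2025} state outside their theorem.

\section*{Impact Statement}

This is a mathematical study of an existing model. We foresee no particular societal risk from it.

\begin{thebibliography}{99}

\bibitem[Dai and Wipf(2019)]{dai2019}
B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019. arXiv:1903.05789.

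\bibitem[Esposito(2026)]{esposito2026}
A.~R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.

\bibitem[Falconer(1997)]{falconer1997}
K.~Falconer. \emph{Techniques in Fractal Geometry}. Wiley, 1997.

\bibitem[Issa et~al.(2020)]{issa2020}
I.~Issa, A.~B. Wagner, and S.~Kamath. An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 66(3), 2020.

\bibitem[Kawabata and Dembo(1994)]{kawabata1994}
T.~Kawabata and A.~Dembo. The rate-distortion dimension of sets and measures. \emph{IEEE Transactions on Information Theory}, 40(5), 1994.

\bibitem[Kingma and Welling(2014)]{kingma2014}
D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

\bibitem[Koehler et~al.(2022)]{koehler2022}
F.~Koehler, V.~Mehta, C.~Zhou, and A.~Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. \emph{ICLR}, 2022. arXiv:2112.06868.

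\bibitem[Kolmogorov(1957)]{kolmogorov1957}
A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114, 1957.

\bibitem[Lu et~al.(2025)]{lu2025}
Y.~Lu, X.~Zhu, T.~He, and D.~Wipf. Sparse autoencoders, again? \emph{ICML}, 2025. arXiv:2506.04859.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 1934.

\bibitem[R\'enyi(1959)]{renyi1959}
A.~R\'enyi. On the dimension and entropy of probability distributions. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 10, 1959.

\bibitem[Rezende et~al.(2014)]{rezende2014}
D.~J. Rezende, S.~Mohamed, and D.~Wierstra. Stochastic backpropagation and approximate inference in deep generative models. \emph{ICML}, 2014.

\bibitem[Shtarkov(1987)]{shtarkov1987}
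Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem[Wu and Verd\'u(2010)]{wu2010}
Y.~Wu and S.~Verd\'u. R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Transactions on Information Theory}, 56(8), 2010.

\bibitem[Zheng et~al.(2022)]{zheng2022}
Y.~Zheng, T.~He, Y.~Qiu, and D.~Wipf. Learning manifold dimensions with conditional variational autoencoders. \emph{NeurIPS}, 2022. arXiv:2302.11756.

\end{thebibliography}

\appendix

\section{Technical Proofs}

Write $\rho=\sqrt\gamma$, and $\E$ for the average over $x\sim\omega$. Constants $C$ depend only on the data, $\kappa$ and $L$, and may change from line to line.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For $x\in\cX_i$, sort the standard deviations as $\sigma_{(1)}\le\dots\le\sigma_{(\kappa)}$ and put
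\[
y_j=\begin{cases}\log(\sigma_{(j)}/\rho),& j\le r_i,\\ \log\sigma_{(j)},& j>r_i,\end{cases}
\qquad
b=\big(1+\|x\|^2+\|\mu\|^2+\|\sigma\|^2+D/\gamma\big)^{1/2}.
\]
The $y_j$ measure the departure from the ideal variance pattern. By (\ref{eq:loss}), up to an additive term that does not depend on the networks, $2\cL$ equals
\[
F:=\E\Big[b^2-2\sum_jy_j\Big].
\]
We show that $F\le C$ at global solutions and that the $y_j$ cannot be very positive. It follows that they cannot be very negative either.

\paragraph{A comparison solution.} Reserve a block of $r_i$ latent coordinates for each $i$. For $x\in\cX_i$, let $c(x)\in\R^\kappa$ equal $\psi_i(x)$ on block $i$ and zero elsewhere. Then $\|x-x'\|\le C\|c(x)-c(x')\|$ on $\cX$. Within one $\cX_i$ this is the bi-Lipschitz assumption. Otherwise $c(x)\perp c(x')$, and we use $\|x-x'\|\le K\|c(x)\|+K\|c(x')\|$.

A Lipschitz map from a subset of one Euclidean space to another has a Lipschitz extension to the whole space (\citealp{mcshane1934}, applied to each coordinate). So there are a Lipschitz $f$ with $f(c(x))=x$ on $\cX$, and Lipschitz maps $\Psi_i$ on $\R^d$ that agree with $\psi_i$ on $\cX_i$. Take $\mu=(\Psi_1,\dots,\Psi_n,0)$, and let $L_0$ bound the Lipschitz constants of $\mu$ and $f$. On $\cX_i$, let $\sigma$ equal $\rho$ on block $i$ and $1$ elsewhere. This solution lies in both classes.

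Here every $y_j$ is zero. The gate erases all coordinates outside block $i$, so $\|\widetilde z-c(x)\|\le\rho(\|c(x)\|+\|\eps\|)$ and $b^2\le C(1+\|x\|^2)$. Hence
\begin{equation}\label{eq:budget}
F\le C\quad\text{at every global solution.}
\end{equation}

\paragraph{Few samples have too few precise coordinates.} Let $\lambda=1$ for a Lipschitz gate and $\lambda=\Lambda$ for a free gate.

\begin{lemma}\label{lem:tail}
For any networks in the class, any $i$ with $r:=r_i\ge1$, and any $t\ge1$, the set
\[
E_{i,t}=\{x\in\cX_i:\ b+2\eta\le t<y_r\}
\]
has mass at most $C\lambda^\kappa e^{-t/3}$.
\end{lemma}

\begin{proof}
Write $U\lesssim V$ for $U\le Ct^CV$, and put $s=e^t\rho$. On $E_{i,t}$, each of $\|x\|,\|\mu\|,\|\sigma\|,\sqrt D/\rho$ is at most $t$, and at most $r-1$ of the $\sigma_j$ are $\le s$. In particular $s<t$, unless the set is empty. Cutting the chart into cubes shows that, for $0<a'\le a$,
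\begin{equation}\label{eq:cover}
\text{a subset of $\cX_i$ of diameter $\le a$ splits into at most $C(a/a')^r$ pieces of diameter $\le a'$.}
\end{equation}
Split $E_{i,t}$ into $\lesssim s^{-r}$ nonempty pieces of diameter at most $s$, and fix one piece $P$.

\emph{Step 1: reduction to an envelope.} The gated code has the law of $m+w\odot\eps$, where $m_j=(1-\sigma_j)\mu_j$ and $w_j=\sigma_j|1-\sigma_j|$. Let $q_x$ be the density of $z=m+(w+\rho\mathbf 1)\odot\eps$. Since $f$ is $L$-Lipschitz, $\|x-f(z)\|$ has mean at most $(t+L\sqrt\kappa)\rho$ for $x\in P$. So with probability at least $1/2$, the point $x$ lies in $B_z:=B\big(f(z),2(t+L\sqrt\kappa)\rho\big)$.

By (\ref{eq:cover}), $P\cap B_z$ splits into $\lesssim1$ pieces of diameter at most $\rho$. Each has mass at most $e^{t/2}\rho^r$, because $\eta\le t/2$ on $P$. If a function $Q$ satisfies $Q\ge q_x$ for all $x\in P$, then exchanging integrals gives
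\begin{equation}\label{eq:fubini}
\tfrac12\,\omega(P)\le\int_P\int q_x(z)\,\I(x\in B_z)\,dz\,\omega(dx)\le\int Q(z)\,\omega(P\cap B_z)\,dz\lesssim e^{t/2}\rho^r\int Q .
\end{equation}

\emph{Step 2: the envelope.} Put $v_j=e^t(w_j+\rho)$ if $\sigma_j\le s$, and $v_j=w_j+\rho$ otherwise. Widening a Gaussian by a factor $e^t$ lowers its density by at most that factor, so
\[
q_x(z)\le e^{(r-1)t}\prod_j\cN(z_j\,|\,m_j,v_j^2).
\]
Let $\bar\mu$ be the value of $\mu$ at some fixed point of $P$, and let $A=2(t+L)$. Each $m_j$ is within $Av_j$ of either $0$ or $\bar\mu_j$:
\begin{itemize}
\item if $\sigma_j\ge1/2$, then $|m_j|\le2tw_j\le Av_j$;
\item if $\sigma_j<1/2$, then $v_j\ge\max(\sigma_j,s)/2$, so $|m_j-\bar\mu_j|\le t\sigma_j+Ls\le Av_j$.
\end{itemize}
Call this nearby point $a$, so that $v_j+|z_j-a|\le(1+A)(v_j+|z_j-m_j|)$. Let $v_j^-$ and $v_j^+$ be the infimum and supremum of $v_j$ on $P$. Since $\cN(u\,|\,0,1)\le(1+|u|)^{-2}$,
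\[
\frac{\cN(z_j\,|\,m_j,v_j^2)}{(1+A)^2}\le\frac{v_j}{(v_j+|z_j-a|)^2}\le G_j(z_j-a),
\qquad G_j(u):=\min\Big\{\frac1{v_j^-},\frac1{|u|},\frac{v_j^+}{u^2}\Big\}.
\]
We may therefore take $Q(z)=e^{(r-1)t}(1+A)^{2\kappa}\prod_j\big[G_j(z_j)+G_j(z_j-\bar\mu_j)\big]$.

\emph{Step 3: its integral.} We have $\int G_j=4+2\log(v_j^+/v_j^-)$. Also $v_j^+/v_j^-\le e^t(1+\delta/\rho)$, where $\delta$ is the oscillation of $w_j$ on $P$. Always $\delta\le t^2$, and for a Lipschitz gate $\delta\le2tLs=2tLe^t\rho$. In both cases $\int G_j\lesssim\lambda$. Summing (\ref{eq:fubini}) over the pieces,
\[
\omega(E_{i,t})\lesssim s^{-r}\cdot e^{t/2}\rho^r\cdot e^{(r-1)t}\lambda^\kappa=\lambda^\kappa e^{-t/2}.
\]
The hidden power of $t$ is at most $Ce^{t/6}$, which proves the lemma.
\end{proof}

\paragraph{Active and inactive dimensions together.} On $\cX_i$ let $g=(y_{r_i}-b-2\eta)^+$, with $g=0$ if $r_i=0$. Since $b\ge1$, the lemma gives
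\begin{equation}\label{eq:g}
\E g=\sum_{i:\,r_i\ge1}\int_1^\infty\omega(E_{i,t})\,dt\le n\int_1^\infty\min\{1,C\lambda^\kappa e^{-t/3}\}\,dt\le C(1+\log\lambda).
\end{equation}
Every $y_j$ is at most $b+2\eta+g$. For $j\le r_i$ this follows from $y_j\le y_{r_i}$, and for $j>r_i$ from $y_j\le\sigma_{(j)}\le b$. Now use $|y|=2y^+-y$ and $4\kappa b\le b^2/2+8\kappa^2$. At a global solution, (\ref{eq:budget}) and (\ref{eq:g}) give
\begin{equation}\label{eq:key}
\E\Big[\frac{b^2}2+2\sum_j|y_j|\Big]\le F+8\kappa^2+4\kappa\,\E[2\eta+g]\le C\Delta .
\end{equation}
Thus $\cR\le\gamma\,\E b^2\le C\gamma\Delta$, which tends to zero because $\Delta\le C\Lambda$.

Finally, let $x\in\cX_i$. If $|\cA_\tau(x)|<r_i$, then $2y_{r_i}>\log(\tau/\gamma)$. If $|\cA_\tau(x)|>r_i$, then $2|y_{r_i+1}|\ge\log(1/\tau)$. Markov's inequality applied to (\ref{eq:key}) gives (\ref{eq:main}). \qed

\subsection{Proof of Corollary \ref{cor:main}}

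By (\ref{eq:main}), it suffices to show $H_\gamma=O(1)$ in case (a) and $H_\gamma=o(\Lambda)$ in case (b). As $\eta=0$ on a zero-dimensional manifold, fix $i$ with $r=r_i\ge1$.

(a) Let $K'$ be the Lipschitz constant of $\psi_i$ on $\cX_i$, and put $\bar p(u)=\rho^{-r}\int_{B(u,K'\rho)}p_i$. Then $\eta\le\log^+(\bar p\circ\psi_i)$ on $\cX_i$, and $\int\bar p\le C$. Now integrate the inequality $p_i\log^+\bar p\le p_i\log^+p_i+\bar p$.

(b) The argument is standard \citep[see][]{falconer1997}. For $0<\beta<r$, let $N$ be the set of $x\in\cX_i$ such that $\omega(\cX_i\cap B(x,u))>u^\beta$ for arbitrarily small $u$. By the Vitali covering lemma, $N$ is covered by the fivefold enlargements of disjoint balls of this kind, with radii $u_k$ as small as we like. Since $\sum_ku_k^\beta\le1$, the set $N$ has Hausdorff dimension at most $\beta$, so it is null. Off $N$ we have $\eta\le(r-\beta)\Lambda/2$ for all small $\gamma$. Letting $\beta\uparrow r$ shows that $\eta/\Lambda\to0$ almost everywhere, and bounded convergence finishes the proof. \qed

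\subsection{Proof of Proposition \ref{prop:limits}}

Nothing in this subsection is used in the proofs above.

\paragraph{(i) A gate that carries information.} Two staggered staircases will locate $x$ to within $h=\rho\Lambda/4$, and the scale of the third gate will supply the remainder. Staggering of this kind goes back at least to \citet{kolmogorov1957}.

For $\ell\in\{1,2\}$, let $S_\ell$ vanish on $(-\infty,0]$, equal $kh$ on $[(k-\frac14)h,(k+\frac54)h]$ for each integer $k\ge1$ with $k\equiv\ell\pmod2$, and interpolate linearly in between. It is $4$-Lipschitz. Hence
\[
\mu(x)=(x,x,0),\qquad f(z)=S_1(z_1)+S_2(z_2)+\rho\log^+(|z_3|/\rho)
\]
are $6$-Lipschitz. Let $\gamma$ be small. Write $x=kh+\rho u$ with $k$ an integer and $0\le u<\Lambda/4$. Choose $\ell\equiv k\pmod 2$, and set
\[
\sigma_\ell=\rho\sqrt\Lambda,\qquad\sigma_{3-\ell}=1,\qquad\sigma_3=1-\rho e^u\in[1-\gamma^{1/4},1).
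\]
Then $\widetilde z_{3-\ell}=0$ and $|\widetilde z_\ell-x|\le\rho\sqrt\Lambda\,W$, where $W=2+|\eps_\ell|$. So $S_\ell(\widetilde z_\ell)=kh$ unless $\sqrt\Lambda<16W$, and in that event $|S_\ell(\widetilde z_\ell)-kh|\le4\rho\sqrt\Lambda\,W\le64\rho W^2$. Also $\widetilde z_3=\rho e^u\sigma_3\eps_3$. Together these give
\[
|x-f(\widetilde z)|\le\rho\Big(64W^2+\big|\log|\sigma_3\eps_3|\big|\Big).
\]
Thus $b\le C$, while $y_1=\frac12\log\Lambda$, $y_2=o(1)$ and $y_3=0$. Every global solution therefore has $F\le C-\log\Lambda$.

On the other hand, any networks satisfy $y_1\le b+2\eta+g$ and $y_2,y_3\le b$, and here $\eta\le\log2$. So $F\ge\E[b^2-6b-4\eta-2g]\ge-C-2\,\E g$. Split the integral in (\ref{eq:g}) at $\frac14\log\Lambda$ and $9\log\Lambda$, and apply Lemma \ref{lem:tail}, which holds for every $L$, on the last range. At a global solution this yields
\[
\tfrac12\log\Lambda-C\le\E g\le\tfrac14\log\Lambda+9\log\Lambda\cdot\omega\big\{y_1>\tfrac14\log\Lambda\big\}+C .
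\]
The claim follows, since $y_1>\frac14\log\Lambda$ means that $\sigma_j^2>\gamma\sqrt\Lambda$ for all $j$.

\paragraph{(ii) A thin Cantor set.} Let $\delta_k=4^{-k!}$, and let $\omega$ be the law of $x=\sum_{k\ge1}\xi_k\delta_k$ for independent fair bits $\xi_k$. The $2^k$ values of the $k$-th partial sum $x_k$ are at least $2\delta_k/3$ apart, and $0\le x-x_k\le4\delta_{k+1}/3\le\delta_k/3$. In particular $\omega$ has no atoms.

Take $\rho=\delta_{k+1}$, $\mu(x)=x$ and the constant $\sigma=\delta_k/\Lambda$. Let $f$ equal each value of $x_k$ on the $\delta_k/6$-neighborhood of that value, be linear between these neighborhoods, and be constant beyond them. Then $f$ is $2$-Lipschitz with values in $[0,1]$. Since $|\widetilde z-x_k|\le2\rho+\sigma(1+|\eps|)$, for large $k$ we have $f(\widetilde z)=x_k$ whenever $|\eps|\le\Lambda/7$. Hence $D\le4\gamma+2e^{-\Lambda^2/98}\le5\gamma$.

For this solution, and so for every global solution, the integral in (\ref{eq:loss}) is at most $C+2\log\Lambda+\Lambda/(k+1)=o(\Lambda)$. Its integrand is nonnegative, and is at least $a\Lambda-1$ wherever $\sigma^2\le\gamma^a$. The claim follows from Markov's inequality.

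\paragraph{Existence of minimizers.} In both examples $\cX$ is compact. For fixed $(\mu,f)$, the integrand of (\ref{eq:loss}) is continuous in $(x,\sigma)$. It tends to infinity as $\sigma$ leaves the compact subsets of $(0,\infty)^\kappa$, uniformly in $x$, $\mu$ and $f$. With a free gate, its pointwise minimum over $\sigma$ is therefore attained by a Borel choice $\sigma(x)$. This minimum is lower semicontinuous under locally uniform convergence of $L$-Lipschitz pairs $(\mu,f)$. Along a minimizing sequence, the integrand is bounded at some sample, which bounds $\mu$ and $f(0)$. The Arzel\`a--Ascoli theorem and Fatou's lemma now give a minimizer. \qed

\end{document}
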